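# A Short Proof That the Deepest Regression Has Breakdown Value 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Aelst and Rousseeuw showed that, in every dimension $p\ge2$, the deepest regression has breakdown value $\frac13$ at each distribution with a strictly positive density and a linear conditional median. We give a short self-contained proof under the same assumptions. It treats all dimensions at once and does not depend on whether zero residuals count toward the depth. The upper bound comes from a contamination on a single vertical hyperplane, obtained by cutting a random segment.

*AMS subject classifications:* 62F35, 62J05.

*Key words and phrases:* breakdown value, Fisher consistency, regression depth.

## 1. INTRODUCTION

Consider a response $y\in\mathbb R$ and a regressor $\mathbf x\in\mathbb R^{p-1}$, where $p\ge2$. A *fit* is a vector $\theta\in\mathbb R^p$, which we also read as the affine function $\theta(\mathbf x)=(\mathbf x^t,1)\theta$. Regression depth is due to Rousseeuw and Hubert [5]. We use it in the form given by Van Aelst and Rousseeuw [7].

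**Definition 1.** If $(\mathbf x,y)$ has distribution $P$, then
$$
\operatorname{rdepth}(\theta,P)=\inf_{\mathbf u,v}\big\{P(y>\theta(\mathbf x),\ \mathbf x^t\mathbf u<v)+P(y<\theta(\mathbf x),\ \mathbf x^t\mathbf u>v)\big\},
$$
where $\|\mathbf u\|=1$ and $v\in\mathbb R$ are restricted by $P(\mathbf x^t\mathbf u=v)=0$.

**Definition 2.** A maximizer of $\operatorname{rdepth}(\cdot,P)$ is called a *deepest fit*. The *deepest regression* $T^*(P)$ is a deepest fit, chosen arbitrarily if there are several.

The model $\mathscr H$ is the class of distributions $H$ on $\mathbb R^p$ that have a strictly positive density and satisfy $\operatorname{med}_H(y\mid\mathbf x)=\tilde\theta(\mathbf x)$ for some fit $\tilde\theta$. No symmetry or moments are assumed. The main theorem of [7] states that $T^*$ has breakdown value $\frac13$ at every $H\in\mathscr H$.

The proof in [7] introduces a metric on fits, expresses the depth through this metric, and shows that the depth regions are bounded and closed. Its upper bound uses two point masses and is worked out for $p=2$, with the extension to $p>2$ left to the reader. Mizera [4] later derived lower bounds on breakdown from a general theory of depth. Adrover, Maronna and Yohai [1] found the maximum bias for elliptical regressors and known intercept. Finite-sample versions are studied in [5], [8] and [10].

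Our lower bound follows the scheme of Donoho and Gasko [2] for the Tukey median, which also underlies [4], [7] and [9]: the true parameter keeps depth $(1-\varepsilon)/2$, while a remote one has depth at most about $\varepsilon$. Testing a fit in the direction of its own error is also a standard device (see, e.g., Gao [3]). A single such test replaces the metric and the depth regions of [7].

For the upper bound, the usual contamination is one remote point mass [2, 9, 10]. Under Definition 1 this does not force breakdown (see Remark 2). We spread the mass over a vertical hyperplane instead, using Lemma 3. The convexity step in that lemma is the familiar one by which Tverberg partitions [6] yield deep points. To our knowledge, its use to construct a contamination is new.

Section 2 rewrites the depth in terms of halfspaces and recovers Fisher consistency. Section 3 proves the breakdown theorem, and Section 4 concludes. None of the cited results is needed in the proofs.

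## 2. FISHER CONSISTENCY

Let $\mathscr B$ consist of the open and the closed halfspaces of $\mathbb R^{p-1}$, together with $\emptyset$ and $\mathbb R^{p-1}$. This class is closed under complements, and its members are convex. For $B\in\mathscr B$ define the double wedge
$$
W(\theta,B)=\{\mathbf x\in B,\ y>\theta(\mathbf x)\}\cup\{\mathbf x\notin B,\ y<\theta(\mathbf x)\}.
$$

**Lemma 1.** *For all $P$ and $\theta$ we have $\operatorname{rdepth}(\theta,P)=\inf_{B\in\mathscr B}P(W(\theta,B))$.*

*Proof.* Definition 1 is the same infimum, restricted to the sets $\{\mathbf x^t\mathbf u<v\}$ with $P(\mathbf x^t\mathbf u=v)=0$. For each $\mathbf u$ this excludes only countably many $v$. So the indicator of any $B\in\mathscr B$ is a pointwise limit of indicators of permitted sets: let $v$ tend to a finite value from below or from above, or to $\pm\infty$. Now apply dominated convergence. ∎

**Theorem 1** (Fisher consistency [7]). *If $H\in\mathscr H$, then $\tilde\theta$ is the only deepest fit, and its depth is $\frac12$.*

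*Proof.* Given $\mathbf x$, the events $y>\tilde\theta(\mathbf x)$ and $y<\tilde\theta(\mathbf x)$ each have probability $\frac12$. Therefore
$$
H(W(\tilde\theta,B))=\tfrac12\qquad\text{for all }B\in\mathscr B. \tag{1}
$$
For $\theta\ne\tilde\theta$ take $B=\{\theta(\mathbf x)>\tilde\theta(\mathbf x)\}$. Then $W(\theta,B)\subset W(\tilde\theta,B)$, and the difference contains the nonempty open region between the two hyperplanes. Hence $H(W(\theta,B))<\frac12$. ∎

## 3. BREAKDOWN VALUE

For a distribution $G$ on $\mathbb R^p$ write $H_\varepsilon=(1-\varepsilon)H+\varepsilon G$. The breakdown value is
$$
\varepsilon^*(T^*,H)=\inf\Big\{\varepsilon:\ \sup_G\|T^*(H_\varepsilon)-T^*(H)\|=\infty\Big\}.
$$
The supremum runs over all $G$ for which a deepest fit exists. Our lower bound in fact controls, for every $G$, all fits that are at least as deep as $\tilde\theta$. For the contaminations in the upper bound we verify existence.

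**Lemma 2.** *Suppose that $\|\theta_n\|\to\infty$ and $\theta_n/\|\theta_n\|\to e$, and let $B$ be $\{e(\mathbf x)>0\}$ or $\{e(\mathbf x)\ge0\}$. Then for every distribution $P$,*
$$
P\big(W(\theta_n,B)\cap\{e(\mathbf x)\neq0\}\big)\to0 .
$$

*Proof.* If $e(\mathbf x)>0$, then $\mathbf x\in B$ and $\theta_n(\mathbf x)\to+\infty$. If $e(\mathbf x)<0$, then $\mathbf x\notin B$ and $\theta_n(\mathbf x)\to-\infty$. Either way $(\mathbf x,y)\notin W(\theta_n,B)$ for large $n$, and dominated convergence applies. ∎

**Lemma 3.** *Let $H\in\mathscr H$, and let $m$ be the median of the first regressor $x_1$. There is a random vector $\xi\in\mathbb R^{p-1}$ with $\xi_1=m$ such that*
$$
\Pr(\xi\in B)\le 2H(\mathbf x\in B)\qquad\text{for all }B\in\mathscr B .
$$

*Proof.* Draw $\mathbf x^+$ and $\mathbf x^-$ independently from the conditional laws of $\mathbf x$ given $x_1>m$ and given $x_1<m$. Let $\xi$ be the point where the segment joining them meets $\{x_1=m\}$. The complement of $B$ is convex, so $\xi\in B$ implies that an endpoint lies in $B$. Thus
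$$
\Pr(\xi\in B)\le\Pr(\mathbf x^+\in B)+\Pr(\mathbf x^-\in B)=2H(\mathbf x\in B).\qquad∎
$$

**Theorem 2** (Van Aelst and Rousseeuw [7]). *If $p\ge2$ and $H\in\mathscr H$, then $\varepsilon^*(T^*,H)=\frac13$.*

*Proof. Lower bound.* Let $\varepsilon<\frac13$. By (1), $\operatorname{rdepth}(\tilde\theta,H_\varepsilon)\ge(1-\varepsilon)/2$ for every $G$. Breakdown would therefore give distributions $G_n$ and fits $\theta_n$ with $\|\theta_n\|\to\infty$, such that $\theta_n$ has depth at least $(1-\varepsilon)/2$ relative to $(1-\varepsilon)H+\varepsilon G_n$. Pass to a subsequence with $\theta_n/\|\theta_n\|\to e$, and put $B=\{e(\mathbf x)>0\}$. Since $H(e(\mathbf x)=0)=0$, Lemmas 1 and 2 give
$$
\frac{1-\varepsilon}2\le(1-\varepsilon)H(W(\theta_n,B))+\varepsilon\longrightarrow\varepsilon .
$$
This contradicts $\varepsilon<\frac13$.

*Upper bound.* Let $\frac13<\varepsilon<\frac12$ and put $a=(1+\varepsilon)/4$, so that
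$$
\frac{1-\varepsilon}2<a<\varepsilon .
$$
Take $\xi$ from Lemma 3. Let $\eta$ be independent of $\xi$ and uniform on $[a/\varepsilon-1,\ a/\varepsilon]$, so that $\Pr(\eta>0)=a/\varepsilon$. Let $G$ be the law of $(\xi,M+\eta)$, where $M$ will tend to $+\infty$.

(i) *The horizontal fit $\theta_M(\mathbf x)\equiv M$ is deep.* Take any $B\in\mathscr B$ and put $q=\Pr(\xi\notin B)$. Lemma 3, applied to the complement of $B$, gives
$$
H(W(\theta_M,B))\ge H(\mathbf x\notin B,\ y<M)\ge q/2-H(y\ge M).
$$
By independence, $\varepsilon G(W(\theta_M,B))=a(1-q)+(\varepsilon-a)q$. Since $(1-\varepsilon)/2+\varepsilon-a=a$, the terms in $q$ cancel in $H_\varepsilon(W(\theta_M,B))$, and we obtain
$$
\operatorname{rdepth}(\theta_M,H_\varepsilon)\ge a-H(y\ge M). \tag{2}
$$

(ii) *Bounded fits are less deep.* Let $\|\theta\|\le R$, and consider the wedges of $\theta$ for the halfspaces $\{x_1>m\}$ and $\{x_1<m\}$. They are disjoint off the hyperplane $x_1=m$, so one of them has $H$-mass at most $\frac12$. On that hyperplane, which carries $G$, both reduce to $\{y<\theta(\mathbf x)\}$. Hence
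$$
\operatorname{rdepth}(\theta,H_\varepsilon)\le\frac{1-\varepsilon}2+\Pr\big(M+\eta<R\,\|(\xi^t,1)\|\big). \tag{3}
$$
As $M\to\infty$, the right side of (2) tends to $a$, and that of (3) tends to $(1-\varepsilon)/2<a$. So for each $R$ and all large $M$, every deepest fit has norm greater than $R$.

(iii) *A deepest fit exists for each $M$.* No set $\{y=\theta(\mathbf x)\}$ has positive $H_\varepsilon$-mass. So $H_\varepsilon(W(\theta,B))$ is continuous in $\theta$, and the depth is upper semicontinuous. It remains to see that a maximizing sequence $\theta_n$ is bounded. If it is not, pass to a subsequence as in Lemma 2. The two wedges in that lemma are disjoint on $\{e(\mathbf x)=0\}$, which has $H_\varepsilon$-mass at most $\varepsilon$. Therefore
$$
\limsup_n\operatorname{rdepth}(\theta_n,H_\varepsilon)\le\frac\varepsilon2<\frac{1-\varepsilon}2\le\operatorname{rdepth}(\tilde\theta,H_\varepsilon),
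$$
which is impossible for a maximizing sequence.

Thus $T^*$ breaks down at every $\varepsilon\in(\frac13,\frac12)$, and $\varepsilon^*(T^*,H)=\frac13$. ∎

**Remark 1.** In [5], points with zero residual count toward the depth. The proof covers that convention as well, with the wedges enlarged by the set $\{y=\theta(\mathbf x)\}$. This set is null for $H$ and for the $G$ of the upper bound, and the lower bound uses only that $G$ gives each wedge a mass between 0 and 1.

**Remark 2.** Let $G$ be a point mass at $(\mathbf x_0,M)$, and consider the hyperplane in $\mathbb R^{p-1}$ on which $x_1$ equals the first coordinate of $\mathbf x_0$. Use its two open sides if $\theta(\mathbf x_0)\le M$, and its two closed sides otherwise. Both wedges miss the atom, and one of them has $H$-mass at most $\frac12$. Under Definition 1 every fit therefore has depth at most $(1-\varepsilon)/2$, and $\tilde\theta$ remains a deepest fit. This is why we use Lemma 3.

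If zero residuals count, the same bound holds for fits that miss the atom, while fits through it have depth at least $\varepsilon$. For $\varepsilon>\frac13$ all deepest fits, and hence also their averages, then pass through $(\mathbf x_0,M)$. Under that convention the classical point mass suffices.

## 4. CONCLUSIONS

For $H\in\mathscr H$ and $p\ge2$, the value $\frac13$ comes from comparing three numbers. The true fit always keeps depth $(1-\varepsilon)/2$. A remote fit has depth at most $\varepsilon+o(1)$. When $\frac13<\varepsilon<\frac12$, a contamination on one vertical hyperplane gives a remote fit depth at least $(1+\varepsilon)/4-o(1)$, while holding bounded fits to $(1-\varepsilon)/2+o(1)$. The three numbers $(1-\varepsilon)/2$, $\varepsilon$ and $(1+\varepsilon)/4$ coincide at $\varepsilon=\frac13$. The influence function, which is also studied in [7], has not been considered here.
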